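\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interaction Spectra of Convolutional Networks:\\
Two Logarithms per ReLU Layer, One per Sigmoid Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much variance a norm-bounded convolutional network can place on interactions between $k$ or more image patches. With $N$ hidden layers, and any number of patches, filters and outputs, the worst case is of order $k^{-3/2}(\log k)^{2(N-2)}$ for ReLU-like activations and $k^{-3/2}(\log k)^{N-2}$ for sigmoidal ones. For a single output we obtain the same law up to the contribution of one layer. These bounds describe how far the functional ANOVA decomposition of Scetbon and Harchaoui extends beyond polynomial activations. They also give the best risk that kernel methods can achieve on such networks for large images.
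\end{abstract}

\section{Introduction}

A convolutional network computes features of individual patches and then combines them. One way to describe the effect of depth is to count how many patches interact in the result. Scetbon and Harchaoui~\cite{SH} did so with a functional ANOVA decomposition. They showed that if the activations $\sigma_2,\dots,\sigma_N$ above the first layer are polynomials, then all interactions of order greater than $D=\prod_{l\ge2}\deg\sigma_l$ vanish. Quadratic activations give $D=2^{N-1}$. Their eigenvalue estimates and their learning rates rest on this cutoff.

The usual activations are not polynomials. Neither are the smooth hinge and the error function, which~\cite{SH} propose as substitutes for the ReLU and the logistic sigmoid. For such networks there is no cutoff, and the question is how quickly the weight of high-order interactions decays.

We answer this question up to constant factors. Give a layer the index $2$ if its activation has different slopes at $+\infty$ and $-\infty$, and the index $1$ if its activation is a smooth sigmoid. Let $\kappa$ be the sum of the indices of layers $2,\dots,N-1$. Under a spectral norm constraint, the largest possible variance of the interactions of order at least $k$ is of order
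\[
k^{-3/2}(\log k)^{\kappa}.
\]
The power $3/2$ is that of a single neuron, and is familiar from the theory of Sobolev spaces~\cite{BM}. The depth and the activations affect only the logarithm, which is the subject of this paper.

Our first contribution is the lower bound. We construct a layer with bounded weights that multiplies the high-order variance by $\log^2k$ or by $\log k$, according to its activation, and we show that these gains compound. The second is a matching upper bound, based on two composition inequalities whose constants do not depend on the number of patches. Finally, we deduce the best worst-case risk of kernel methods when the sample size is polynomial in the number of patches. It is attained by regularized least-squares with the kernel of~\cite{SH}. All proofs are in the appendix.

\section{Basic Notions}

\textbf{Images.} As in~\cite{SH}, an image is a list $X=(X_1,\dots,X_n)$ of normalized patches in $\mathcal I=(S^{d-1})^n$, where $d\ge2$. We give $\mathcal I$ the uniform probability measure. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for $L_2$ norms of functions and spectral norms of matrices.

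\medskip\noindent
\textbf{Interactions.} A square-integrable function $f:\mathcal I\to\R^p$ has a unique orthogonal decomposition $f=\sum_{S\subset\{1,\dots,n\}}f_S$, where $f_S$ depends only on the patches in $S$ and has mean zero in each of them. The component $f_S$ collects the products of spherical harmonics whose nonconstant factors are indexed by $S$. Define
\[
T_k(f):=\Big(\sum_{|S|\ge k}\|f_S\|^2\Big)^{1/2}.
\]
This seminorm is the distance from $f$ to the ANOVA models of order $k-1$, and $T_1(f)^2$ is the total variance of $f$. The same definitions apply on any finite product of probability spaces.

\medskip\noindent
\textbf{Constants.} The letters $c,C$ denote positive constants that depend only on the depth and the activations. We write $a\asymp b$ for $ca\le b\le Ca$.

\section{Convolutional Networks and Activation Functions}

A network with $N\ge2$ hidden layers is given by
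\[
Z^1=\big(\sigma_1(WX_i+b^0)\big)_{i=1}^n,\qquad
Z^{l+1}=\sigma_{l+1}(U^lZ^l+b^l)\quad(1\le l<N),\qquad
\cN=U^NZ^N+b^N .
\]
The activations act coordinatewise. In the architecture of~\cite{SH}, the matrix $U^l$ is the composition of a pooling, a patch extraction and a convolution. Our upper bounds hold for arbitrary matrices. Our examples use one filter in the first layer, global average pooling, and $1\times1$ convolutions afterwards.

Since the output can be rescaled, a normalization is needed. We use the \emph{complexity}
\[
\cC(\cN):=T_1(U^1Z^1)\prod_{l=2}^N\|U^l\|,
\]
which is the standard deviation of the signal entering the second layer times the spectral norms above it. If $\sigma_1$ is $1$-Lipschitz, it is at most $|X|\,\|W\|\prod_{l\ge1}\|U^l\|$, the product that appears in spectrally normalized bounds~\cite{BFT}.

\begin{defn}
A Lipschitz function $\sigma$ is a \emph{ramp} if $\sigma'$ has bounded variation and $\sigma'(+\infty)\ne\sigma'(-\infty)$. We then set $\kappa(\sigma):=2$. A nonconstant $C^2$ function $\sigma$ is a \emph{sigmoid} if $(1+t^2)(|\sigma'(t)|+|\sigma''(t)|)$ is bounded. We then set $\kappa(\sigma):=1$.
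\end{defn}

The ReLU, leaky ReLU, softplus, GELU and the smooth hinge $\sigma_{\rm sh}$ of~\cite{SH} are ramps. The logistic function, $\tanh$, $\arctan$ and the activation $\sigma_{\rm erf}$ of~\cite{SH} are sigmoids. From now on $\sigma_1$ is any nonconstant Lipschitz function, and each of $\sigma_2,\dots,\sigma_N$ is a ramp or a sigmoid.

\begin{defn}
The \emph{interaction tail} is
\[
\cE_N(k):=\sup\{T_k(\cN)^2:\ \cC(\cN)\le1\},
\]
where the supremum runs over all numbers of patches, filters and outputs. The same supremum over networks with one output is denoted by $\cE_N^{\rm sc}(k)$.
\end{defn}

\section{Spectral Analysis of Interactions}

Our main result gives the order of the interaction tail for every sequence of activations.

\begin{thm}\label{thm:main}
Let $N\ge2$ and $\kappa:=\sum_{l=2}^{N-1}\kappa(\sigma_l)$. For all $k\ge2$,
\[
c\,k^{-3/2}(\log k)^{\kappa}\le\cE_N(k)\le C\,k^{-3/2}(\log k)^{\kappa}.
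\]
For networks with one output, $\cE^{\rm sc}_2(k)\asymp k^{-3/2}$, and for $N\ge3$,
\[
c\,k^{-3/2}(\log k)^{\kappa-\kappa(\sigma_{N-1})}\le\cE^{\rm sc}_N(k)\le C\,k^{-3/2}(\log k)^{\kappa}.
\]
The upper bounds hold for independent patches with arbitrary distributions.
\end{thm}

\paragraph{Example.} For the ReLU or the smooth hinge, $\kappa=2(N-2)$. For $\tanh$ or the error function, $\kappa=N-2$. The smallest ANOVA order that approximates every network of complexity one with squared error $\varepsilon$ is therefore of order $\varepsilon^{-2/3}\log(1/\varepsilon)^{2\kappa/3}$ as $\varepsilon\to0$. This replaces the order $2^{N-1}$ of the quadratic case.

\paragraph{Separations.} Let two architectures have exponents $\kappa>\kappa'$. For small $\varepsilon$, take $k=\lfloor1/\varepsilon\rfloor$ and a nearly extremal network $\cN$ of the first kind. Then $T_k(\cN)\ge2\varepsilon$, so every function within $L_2$ distance $\varepsilon$ of $\cN$ has $T_k\ge T_k(\cN)/2$. A network of the second kind needs complexity at least $c\log(1/\varepsilon)^{(\kappa-\kappa')/2}$ to achieve this, whatever its width. This separates consecutive depths, and it separates ramps from sigmoids at any equal depth $N\ge3$.

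\medskip
The upper bound follows from a statement about one layer. For $K\in\{1,2,4,\dots\}$ put $a_K(f):=K^{3/4}T_K(f)$, and let $[f]_q$ be the $\ell_q$ norm of the sequence $(a_K(f))_K$.

\begin{prop}\label{prop:layer}
Let $f$ be a real square-integrable function on a finite product of probability spaces.
\begin{itemize}
\item[(i)] If $\sigma$ is a ramp, then $[\sigma(f)]_\infty\le C[f]_1$.
\item[(ii)] If $\sigma$ is a sigmoid, then $[\sigma(f)]_2\le C[f]_1$.
\end{itemize}
The constant depends only on $\sigma$.
\end{prop}

There are about $\log k$ dyadic scales below $k$. Returning to the $\ell_1$ norm before the next layer thus costs $\log k$ after a ramp and $\sqrt{\log k}$ after a sigmoid.

The lower bound shows that both losses occur, in all layers at once. We build a layer that turns one signal into $M$ channels, each of which has slope about $(\log M)/\sqrt M$ on its own interval of length $1/M$. The slope is a sum of contributions from $\log M$ scales. With a ramp, the same neurons serve every scale. A sigmoid has a scale of its own, so it needs $\log M$ groups of neurons, which costs a factor $\sqrt{\log M}$ in norm.

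\begin{rmq}
The networks of~\cite{SH} have no biases. Our examples use none in the first layer. The other biases can be removed if $\sigma_l(0)\ne0$ for all $l$, as is the case for $\sigma_{\rm sh}$ and $\sigma_{\rm erf}$. Indeed, $R$ zero filters produce the constant vector $\sigma_l(0)(1,\dots,1)$, and a matrix of norm $O(R^{-1/2})$ maps it to any given bias.
\end{rmq}

\section{Regularized Least-Squares on Large Images}

We observe $\ell$ independent pairs $(x_i,y_i)$, where $x_i$ is uniform on $\mathcal I$, $\E[y_i\mid x_i]=\cN(x_i)$ and $\E|y_i-\cN(x_i)|^2\le1$. Let $\mathcal G_n(B)$ be the set of such distributions with
\[
\cC(\cN)\le1,\qquad \|\cN\|^2+\|\nabla\cN\|^2\le B,
\]
where $\nabla$ is the gradient on $\mathcal I$. The second condition controls the regularity within each patch. We measure an estimator $\hat f$ by
\[
\mathcal R(\hat f):=\lim_{B\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal G_n(B)}\E\|\hat f-\cN\|^2 .
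\]

\begin{defn}
An estimator is a \emph{kernel method} if all its coordinates lie in a subspace of $L_2(\mathcal I)$ of dimension at most $\ell$ that depends only on $x_1,\dots,x_\ell$.
\end{defn}

\noindent\textbf{Setting.} We use the kernel of~\cite{SH},
\[
\mathcal K(X,X')=g\Big(\sum_{i=1}^nf_1(\ip{X_i}{X_i'})\Big).
\]
Here $g$ is a fixed polynomial of degree $D\ge1$ with nonnegative coefficients, and $f_1$ has positive summable Taylor coefficients. Let $H$ be its RKHS, with squared norms summed over output coordinates. The regularized least-squares estimator minimizes $\ell^{-1}\sum_i|f(x_i)-y_i|^2+\lambda\|f\|_H^2$.

\begin{thm}\label{thm:rls}
Suppose that $\ell/n^D\to\infty$ and $\ell/n^{D+1}\to0$. Every kernel method satisfies
\[
\mathcal R(\hat f)\ge\cE_N(D+1)\asymp D^{-3/2}\big(\log(D+1)\big)^{\kappa}.
\]
Regularized least-squares with $\lambda=(n^D/\ell)^{1/2}$ achieves $\mathcal R(\hat f)=\cE_N(D+1)$. For networks with one output, the optimal value is $\cE_N^{\rm sc}(D+1)$, and the same estimator achieves it.
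\end{thm}

Thus the kernels of~\cite{SH} remain optimal among kernel methods for networks that their RKHS does not contain. Their degree should be chosen according to the sample size.

\section{Related works}

Interaction orders of convolutional kernels with polynomial upper layers are studied in~\cite{SH,Bietti}. Bietti and Bach~\cite{BB} show that the eigenvalue decay of fully connected ReLU kernels does not depend on depth. Those kernels describe random weights. Theorem~\ref{thm:main} concerns the worst case over weights, where depth does matter. Hoyt and Owen~\cite{HO} study the mean interaction order of a single ridge function. Ren, Wang and Lee~\cite{RWL} approximate constant-depth networks on the Boolean cube by polynomials, with degree bounds that grow with the dimension. We know of no earlier determination of the logarithmic factor for either type of activation.

Bourdaud and Meyer~\cite{BM} and Oswald~\cite{Oswald} proved that $f\mapsto|f|$ is bounded on the Sobolev spaces $H^s(\R^n)$ for $0\le s<3/2$. Part (i) of Proposition~\ref{prop:layer} is a product-space analogue of the endpoint estimates in that theory; see~\cite{BLS}. Those arguments work along lines, whereas ours uses an inequality on four points. Part (ii) requires the further step of adding up all scales before applying the Cauchy--Schwarz inequality. The reduction from product spaces to the cube is standard in the study of noise sensitivity~\cite{BOW}, and Lemma~\ref{lem:scales} uses Esseen's method for concentration functions~\cite{Esseen}.

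Networks whose layers have $\ell_\infty$ operator norm at most one have second-order total variation bounded independently of depth~\cite{HCC}, when the activation is the ReLU. For one hidden layer a similar bound holds under spectral constraints~\cite{NGBU}. Our construction exploits the cancellations that spectral constraints allow between hidden layers. For the ReLU, its matrix is a dyadic version of the Hilbert matrix, and its gain is the classical logarithmic growth of triangular truncation~\cite{KP}.

Theorem~\ref{thm:rls} combines Theorem~\ref{thm:main} with two known arguments: Zhang's leave-one-out bound~\cite{Zhang} and the dimension lower bound for linear methods~\cite{KMS,Hsu}. The dependence of the risk on the integer part of $\log\ell/\log n$ is the staircase phenomenon of~\cite{GMMM}.

\section{Conclusion}

Beyond polynomial activations, the ANOVA cutoff of a convolutional network becomes a tail of order $k^{-3/2}(\log k)^\kappa$. Each intermediate ramp layer adds two to $\kappa$, and each intermediate sigmoid layer adds one. For a single output our construction spends one layer on merging channels, and we have not determined whether this is necessary. The depth is fixed throughout, and the upper bound uses the independence of the patches.

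\begin{thebibliography}{99}\small
\bibitem{BFT} P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In \emph{NeurIPS}, 2017.
\bibitem{Bietti} A.~Bietti. Approximation and learning with deep convolutional models: a kernel perspective. In \emph{ICLR}, 2022.
\bibitem{BB} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.
\bibitem{BOW} E.~Blais, R.~O'Donnell, and K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 80, 2010.
\bibitem{BLS} G.~Bourdaud, M.~Lanza de Cristoforis, and W.~Sickel. Superposition operators and functions of bounded $p$-variation. \emph{Rev. Mat. Iberoam.}, 22, 2006.
\bibitem{BM} G.~Bourdaud and Y.~Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.}, 97:351--360, 1991.
\bibitem{Esseen} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9, 1968.
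\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
\bibitem{HO} C.~Hoyt and A.~B. Owen. Mean dimension of ridge functions. \emph{SIAM J. Numer. Anal.}, 58, 2020.
\bibitem{Hsu} D.~Hsu. Dimension lower bounds for linear approaches to function approximation. Note, 2021.
\bibitem{HCC} T.~Huster, C.-Y.~J. Chiang, and R.~Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. In \emph{ECML PKDD Workshops}, 2018.
\bibitem{KMS} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.
\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.
\bibitem{NGBU} S.~Neumayer, A.~Goujon, P.~Bohra, and M.~Unser. Approximation of Lipschitz functions using deep spline neural networks. arXiv:2204.06233, 2022.
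\bibitem{Oswald} P.~Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. \emph{Comment. Math. Univ. Carolin.}, 33:57--66, 1992.
\bibitem{RWL} Y.~Ren, Z.~Wang, and J.~D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
\bibitem{SH} M.~Scetbon and Z.~Harchaoui. Harmonic decompositions of convolutional networks. arXiv:2003.12756, 2020.
\bibitem{Zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15, 2003.
\end{thebibliography}

\appendix
\bigskip
\noindent Section~\ref{app:upper} proves Proposition~\ref{prop:layer} and the upper bound in Theorem~\ref{thm:main}. Section~\ref{app:lower} constructs the extremal networks, and Section~\ref{app:rls} proves Theorem~\ref{thm:rls}. The four lemmas stated in Section~\ref{app:upper} are proved in Section~\ref{app:lemmas}.

\section{Upper Bounds on Interactions}\label{app:upper}

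\subsection{Proof of Proposition~\ref{prop:layer}}

\paragraph{Reduction to the cube.} Let $X^+,X^-$ be independent points of the product space, and set $\tilde f(x):=f(X_1^{x_1},\dots,X_n^{x_n})$ for $x\in\{\pm1\}^n$. The random variables $f_S((X_i^{x_i})_{i\in S})$, indexed by $S$ and $x\in\{\pm1\}^S$, are orthogonal. Hence the Fourier coefficient of $\tilde f$ at $R$ has second moment $\sum_{S\supset R}2^{-|S|}\|f_S\|^2$, and
\[
\E\,T_K(\tilde f)^2=\sum_S\mathbb P\big(\mathrm{Bin}(|S|,\tfrac12)\ge K\big)\|f_S\|^2
\in\big[\tfrac12T_{2K-1}(f)^2,\ T_K(f)^2\big].
\]
The upper estimate and Minkowski's inequality give $\E[\tilde f]_1^2\le[f]_1^2$. The lower estimate, applied to $\sigma(f)$, gives $[\sigma(f)]_q^2\le C\,\E[\sigma(\tilde f)]_q^2$ for $q\in\{2,\infty\}$. It therefore suffices to work on the uniform cube $\{\pm1\}^n$.

For $g=\sum_S\hat g(S)x^S$, let $D_ig:=\sum_{S\ni i}\hat g(S)x^S$, let $Dg:=(D_ig)_{i\le n}$, and put
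\[
b_K(g)^2:=K^{1/2}\sum_S|S|\min(1,|S|/K)\,\hat g(S)^2 .
\]
Splitting this sum into the dyadic ranges $J\le|S|<2J$ gives
\begin{equation}\label{eq:ab}
a_K(g)\le b_K(g)\le2\sum_J\min(J/K,K/J)^{1/4}a_J(g),
\qquad\text{so that}\qquad \|(b_K(g))_K\|_{\ell_q}\le C[g]_q .
\end{equation}

\paragraph{Random squares.} We expand a function on $\{\pm1\}^2$ as
\[
v(\epsilon,\delta)=v_0+\epsilon v_1+\delta v_2+\epsilon\delta v_{12}.
\]
For a \emph{scale} $\tau\in\{1,\frac12,\frac14,\dots\}$, let $A_i^\pm,B_i^\pm$ be independent Poisson variables of mean $\tau$, independent of the uniform point $x$. Define $x^{\epsilon\delta}_i:=(-1)^{A_i^\epsilon+B_i^\delta}x_i$. We write $g_1,g_2,g_{12}$ for the coefficients of $(\epsilon,\delta)\mapsto g(x^{\epsilon\delta})$, leaving $\tau$ implicit. Put $\xi:=A^--A^+$ and $\eta:=B^--B^+$. Their coordinates are independent and symmetric, with variance $2\tau$.

Given the Poisson variables, these operations are Fourier multipliers. Write $A^\pm(S)=\sum_{i\in S}A_i^\pm$, and similarly for the other vectors. With $\alpha^\pm=(-1)^{A^\pm(S)}$ and $\beta^\pm=(-1)^{B^\pm(S)}$, the multipliers of $g_1$ and $g_{12}$ are
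\[
\tfrac14(\alpha^+-\alpha^-)(\beta^++\beta^-)\qquad\text{and}\qquad\tfrac14(\alpha^+-\alpha^-)(\beta^+-\beta^-).
\]
Let $\lambda=\tau|S|$, and let $\nu\sim\mathrm{Poisson}(4\lambda)$ be the sum of the four counts on $S$. We use three facts.
\begin{itemize}
\item The second multiplier has second moment $(1-e^{-4\lambda})^2/4$.
\item The first multiplier differs from $\xi(S)$ by at most $2\nu\mathbf 1_{\nu\ge2}$, and also by at most $1+|\xi(S)|$. The difference has second moment at most $C\lambda\min(1,\lambda)$.
\item The second multiplier differs from $\xi(S)\eta(S)$ by at most $2\nu^2\mathbf 1_{\nu\ge3}$. The difference has second moment at most $C\lambda^3$ if $\lambda\le2$.
\end{itemize}
Taking norms over both $x$ and the Poisson variables, we obtain
\begin{gather}
\|g_{12}\|\ge c\,\tau^{3/4}a_{1/\tau}(g),\label{eq:low}\\
\|g_{12}\|+\|g_1-\ip\xi{Dg}\|+\|g_2-\ip\eta{Dg}\|\le C\tau^{3/4}b_{1/\tau}(g),\label{eq:lin}\\
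\Big\|g_{12}-\sum_{i,j}\xi_i\eta_jD_iD_jg\Big\|\le C(K\tau)^{3/2}\|g\|
\quad\text{if }\deg g<2K\text{ and }K\tau\le1.\label{eq:hess}
\end{gather}

For $\vartheta:\R^3\to\R$ and $\mathbf w=(w,w')\in\R^n\times\R^n$, define the random variable
\[
\Theta_\tau(\mathbf w):=\vartheta\big(\ip\xi w,\ip\eta w,\ip\xi{w'}\big).
\]
We call $\vartheta$ \emph{admissible} for a finite set $\cT$ of scales, with constant $C_0$, if it is $C_0$-Lipschitz and
\begin{equation}\label{eq:adm}
\sum_{\tau\in\cT}\tau^{-1/2}\|\Theta_\tau(\mathbf w)-\Theta_\tau(\bar{\mathbf w})\|\le C_0|\mathbf w-\bar{\mathbf w}|
\qquad\text{for all }\mathbf w,\bar{\mathbf w}.
\end{equation}
An $L$-Lipschitz function is admissible for any single scale, with constant $2L$.

\begin{lemma}\label{lem:pair}
If $\vartheta$ is admissible for $\cT$ with constant $C_0$, then for all functions $g,f,u$ on the cube,
\[
\sum_{\tau\in\cT}\tau^{-3/2}\big|\E\,g_{12}\,\vartheta(f_1,f_2,u_1)\big|
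\le CC_0\sum_Kb_K(g)\big(b_K(f)+b_K(u)\big).
\]
In particular, $b_K(u)$ can be omitted if $\vartheta$ does not depend on its third argument.
\end{lemma}

\paragraph{Ramps.} Let $m(s,t):=\mathrm{sign}(st)\min(|s|,|t|)$ and $\chi(s):=\max(-1,\min(s,1))$. Products containing $\chi(r/s)$ are set to zero when $s=0$.

\begin{lemma}\label{lem:four}
For $v:\{\pm1\}^2\to\R$ and $u=|v|$,
\[
u_{12}^2\le5v_{12}^2+2\,m(v_1,v_2)\big(u_{12}-v_{12}\,\chi(u_1/v_1)\big).
\]
\end{lemma}

Let $u=|f|$. The functions $m(s,t)$ and $m(s,t)\chi(r/s)$ of $(s,t,r)$ are continuous and piecewise smooth. Their partial derivatives are at most $2$ in absolute value, because $|m(s,t)|\le|s|$. So they are Lipschitz. Take expectations in Lemma~\ref{lem:four} on a random square, and apply Lemma~\ref{lem:pair} with $\cT=\{\tau\}$, once with $g=u$ and once with $g=f$. Together with \eqref{eq:ab}--\eqref{eq:lin}, this gives
\[
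a_{1/\tau}(u)^2\le C\sum_Kb_K(f)\big(b_K(f)+b_K(u)\big)\le C[f]_1\big([f]_1+[u]_\infty\big).
\]
Take the supremum over $\tau$. Since $[u]_\infty$ is finite, we conclude that
\begin{equation}\label{eq:abs}
[\,|f|\,]_\infty\le C[f]_1 .
\end{equation}
For a ramp or a sigmoid, $\sigma''$ is a finite measure and
\begin{equation}\label{eq:rep}
\sigma(t)=\sigma(0)+\tfrac12\big(\sigma'(+\infty)+\sigma'(-\infty)\big)t+\tfrac12\int\big(|t-y|-|y|\big)\,\sigma''(dy).
\end{equation}
Our seminorms ignore constants. Applying \eqref{eq:abs} to $f-y$ and integrating proves (i).

\paragraph{Sigmoids.} Let $\mu(s,t):=\chi(s)\chi(t)/m(s,t)\in[0,1]$, with $\mu=0$ if $st=0$.

\begin{lemma}\label{lem:sig}
If $\sigma$ is a sigmoid and $v:\{\pm1\}^2\to\R$, then
\[
(\sigma(v))_{12}^2\le Cv_{12}^2+C\mu(v_1,v_2)\int(|v-y|)_{12}^2\,\frac{dy}{1+y^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:scales}
The functions $\chi(s)\chi(t)$ and $\chi(s)\chi(t)\chi(r/s)$ are admissible for every finite set of scales, with an absolute constant.
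\end{lemma}

Fix $y$ and let $u=|f-y|$. Multiplying Lemma~\ref{lem:four} by $\mu(f_1,f_2)$ gives
\[
\mu(f_1,f_2)u_{12}^2\le5f_{12}^2+2u_{12}\chi(f_1)\chi(f_2)-2f_{12}\chi(f_1)\chi(f_2)\chi(u_1/f_1).
\]
By Lemmas~\ref{lem:pair} and~\ref{lem:scales}, and by \eqref{eq:ab}, \eqref{eq:lin} and \eqref{eq:abs},
\[
\sum_\tau\tau^{-3/2}\,\E\,\mu(f_1,f_2)u_{12}^2\le C[f]_1\big([f]_1+[u]_\infty\big)\le C[f]_1^2 .
\]
Integrate this against $dy/(1+y^2)$. Lemma~\ref{lem:sig} and \eqref{eq:lin} then give $\sum_\tau\tau^{-3/2}\|(\sigma(f))_{12}\|^2\le C[f]_1^2$. By \eqref{eq:low}, this proves (ii). \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

Proposition~\ref{prop:layer} extends to vector-valued $f=(f^j)_j$, since $\sum_j[f^j]_1^2\le[f]_1^2$ by Minkowski's inequality.

By monotonicity we may assume that $k\ge2$ is a power of two. Let $[f]_{q,k}$ be the $\ell_q$ norm of $(a_K(f))_{K\le k}$, and let $h=\sum_{|S|<k}f_S$. Then $[h]_1\le[f]_{1,k}$. Since $\sigma$ is Lipschitz,
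\[
a_K(\sigma(f))\le a_K(\sigma(h))+C(K/k)^{3/4}a_k(f).
\]
Thus $[\sigma(f)]_{q,k}\le C[f]_{1,k}$, with $q=\infty$ for a ramp and $q=2$ for a sigmoid. By H\"older's inequality, in both cases,
\begin{equation}\label{eq:step}
[\sigma(f)]_{1,k}\le C(\log k)^{\kappa(\sigma)/2}[f]_{1,k},
\qquad a_k(\sigma(f))\le C[f]_{1,k}.
\end{equation}

The signal $U^1Z^1+b^1$ is a sum of functions of single patches, so its seminorm $[\cdot]_{1,k}$ equals $T_1(U^1Z^1)$. Also $T_K(Uf+b)\le\|U\|T_K(f)$. Apply the first inequality in \eqref{eq:step} to layers $2,\dots,N-1$ and the second to layer $N$. The result is $k^{3/4}T_k(\cN)\le C(\log k)^{\kappa/2}\cC(\cN)$. \qed

\section{Lower Bounds on Interactions}\label{app:lower}

\subsection{Rescaling the neurons}

A \emph{unit} for $\sigma$ is a function $t\mapsto\sigma(\lambda t+b)/\lambda+b'$ with $\lambda>0$, or a locally uniform limit of such functions. We may let each neuron in layers $2,\dots,N$ use its own unit without changing $\cE_N$ or $\cE_N^{\rm sc}$.

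To see this, replace a neuron with parameter $\lambda_i$ by $r_i=\lceil\Lambda^2/\lambda_i^2\rceil$ ordinary neurons. Multiply its incoming weights by $\Lambda/\sqrt{r_i}$ and its outgoing weights by $1/(\Lambda\sqrt{r_i})$, and adjust the biases. Doing this for a whole layer composes the incoming map with $\Lambda$ times an isometry, and the outgoing map with $1/\Lambda$ times its adjoint. The complexity is unchanged. As $\Lambda\to\infty$ we have $\Lambda/\sqrt{r_i}\to\lambda_i$, so the networks converge uniformly on the compact set $\mathcal I$. Limits of units are handled by one more passage to the limit.

A fixed combination $\sum_ic_iu_i(e_it)$ of units, together with its rescalings, can also serve as an activation. This multiplies the complexity by at most the product of the Euclidean norms of $(c_i)$ and $(e_i)$. Letting $\lambda\to0$ shows that a nonzero multiple of the identity is a unit. For a ramp, letting $\lambda\to\infty$ gives a unit $\alpha t+\alpha'|t|$ with $\alpha'\ne0$.

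We may therefore assume that identity neurons are available, and that each of $\sigma_2,\dots,\sigma_N$ is the ReLU or a sigmoid. After affine changes of argument and value, a sigmoid satisfies $\sigma'\ge2$ on $[1,4]$. In both cases there is then an integer $R\ge5$ such that $\phi(y):=\sigma'(y)-\sigma'(y-R)$ satisfies
\begin{equation}\label{eq:phi}
\phi\ge1\ \text{ on }[1,4],\qquad|\phi(y)|\le\frac C{1+y^2}.
\end{equation}

\subsection{The amplifying layer}

\begin{lemma}\label{lem:amp}
Let $M=2^J$ with $J\ge1$. There is a hidden layer with scalar input $t$, incoming weights of norm at most $CJ^{1-\kappa(\sigma)/2}$ and outgoing matrix of norm at most $C$, whose outputs $g_0,\dots,g_{M-1}$ are nondecreasing on $\R$ and satisfy
\[
g_z'\asymp J/\sqrt M\qquad\text{on }[z/M,(z+1)/M].
\]
\end{lemma}

\begin{proof}
For $m\in\{1,2,4,\dots,2^{J-1}\}$ and integers $|i|\le(R+3)M$, take the neuron
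\[
h_{m,i}(t):=\frac m{M^{3/2}}\,\sigma\Big(\frac{Mt-i}m\Big).
\]
It is a unit applied to $t/\sqrt M$. Add one identity neuron. There are $O(JM)$ neurons, so the incoming weights have norm $O(\sqrt J)$. For the ReLU, $h_{m,i}$ does not depend on $m$. In that case we keep one neuron for each $i$, and the norm is $O(1)$. Define
\[
g_z(t):=\frac{C_1t}{\sqrt M}+\sum_m\frac1m\sum_{r=2m}^{3m-1}\big(h_{m,z-r}(t)-h_{m,z-r+Rm}(t)\big).
\]

The block of the outgoing matrix with index $m$ is a submatrix of a convolution on $\mathbb Z$. Its symbol at $\theta\in[-\pi,\pi]$ has modulus at most
\[
\min\Big(1,\frac\pi{m|\theta|}\Big)\min\big(2,Rm|\theta|\big).
\]
The sum of these bounds over dyadic $m$ is at most $C$, uniformly in $\theta$, and so is the sum of their squares. The first fact bounds the norm of the sum of the blocks, which is the matrix for the ReLU. The second bounds the norm of the blocks placed side by side, which is the matrix for a sigmoid. The column of the identity neuron has norm $C_1$.

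Finally,
\[
\sqrt M\,g_z'(t)=C_1+\sum_m\frac1m\sum_{r=2m}^{3m-1}\phi\Big(\frac{Mt-z+r}m\Big).
\]
By \eqref{eq:phi}, each $m\ge|Mt-z|$ contributes between $1$ and $C$. Each $m<|Mt-z|$ contributes $O(m^2/|Mt-z|^2)$, and these terms have a bounded sum. So $g_z$ is nondecreasing if $C_1$ is a large enough constant. On $[z/M,(z+1)/M]$, all $J$ values of $m$ are of the first kind.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}

Since the tails are nonincreasing in $k$, it suffices to treat large $k$. Take $L=N-2$ for vector outputs, and $L=N-3$ for one output when $N\ge3$. Set
\[
J=\Big\lfloor\frac{\log_2k}{4N}\Big\rfloor,\qquad M=2^J,\qquad p=M^L,\qquad s=\frac{J^L}{\sqrt p},\qquad w=\frac{c_*}{\sqrt k}.
\]
The constant $c_*\in(0,1]$ is chosen last, and no other constant depends on it. Note that $p\le w^{-1/2}$.

\paragraph{First layer.} Choose a filter $\omega$ for which $\sigma_1(\ip\omega{X_1})$ is not constant. Global average pooling followed by an affine map gives the standardized sum $\Sigma_n(X)$ of the variables $\sigma_1(\ip\omega{X_i})$. It has mean zero and variance one. The rest of the network is a function of $t=\Sigma_n(X)$ that does not depend on $n$.

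\paragraph{Amplification.} Start from the function $t$ and the interval $[0,1]$. Suppose that a channel computes a nondecreasing function $G$ with an interval $I$ attached, and write $G(I)=[y,y+h]$. Replace it by the $M$ channels $h\,g_z((G-y)/h)$. Attach to them the preimages in $I$ of the $M$ equal parts of $G(I)$. Rescaling by $h$ changes the units but not the weights of Lemma~\ref{lem:amp}. Different channels are processed by block-diagonal matrices, so the norm bounds of the lemma hold for the whole layer.

After layers $2,\dots,L+1$ we have nondecreasing functions $G_1,\dots,G_p$ and intervals $I_1,\dots,I_p\subset[0,1]$ with disjoint interiors, such that
\[
|I_j|\asymp1/p,\qquad G_j'\asymp s\ \text{ on }I_j .
\]

\paragraph{Localization.} For $\sigma=\sigma_{L+2}$, let $\beta(t):=\sigma(t+b+1)-2\sigma(t+b)+\sigma(t+b-1)$. It is Lipschitz and $|\beta(t)|\le C/(1+t^2)$. It is not identically zero. This is clear for the ReLU. For a sigmoid, $\beta\equiv0$ would make $\sigma(t+1)-\sigma(t)$ periodic, hence zero, and then $\sigma$ would be periodic with a limit at infinity, hence constant. Choose $b$ so that $\beta(0)\ne0$.

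Let $z_j$ be the midpoint of $I_j$. Layer $L+2$ computes, with matrices of bounded norm, the vector $F=(F_j)_{j\le p}$ given by
\[
F_j(t):=sw\,\beta\Big(\frac{G_j(t)-G_j(z_j)}{sw}\Big).
\]
By monotonicity, $|G_j(t)-G_j(z_j)|\ge cs\min(|t-z_j|,1/p)$ for all $t\in\R$. Hence
\begin{equation}\label{eq:bump}
|F_j(t)|\le Csw\big((1+|t-z_j|/w)^{-2}+(pw)^2\big).
\end{equation}
Fix $A\ge1$. For large $k$ and $|t-z_j|\le2Aw$, the other midpoints are at distance at least $c/p$ from $t$. With $e_j$ the $j$-th basis vector, this gives
\begin{equation}\label{eq:cross}
|F(t)-F_j(t)e_j|\le Csw\sqrt p\,(pw)^2\le Csw\cdot w^{3/4}.
\end{equation}
Let $Y$ be a standard Gaussian variable. From \eqref{eq:bump}, \eqref{eq:cross} and $\beta(0)\ne0$, the function $\Psi=F$ has the following properties, with constants that do not depend on $A$:
\begin{itemize}
\item[(a)] $\E|\Psi(Y)|^2\le Cps^2w^3$;
\item[(b)] $|\Psi(t)|\ge csw$ if $|t-z_j|\le c_0w$, where $c_0\in(0,1)$ is a constant;
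\item[(c)] $|\Psi(t)|\le Csw(A^{-2}+w^{3/4})$ if $Aw\le t-z_j\le2Aw$.
\end{itemize}
In (b) the coordinate $F_j$ alone satisfies the bound. For vector outputs the network is now complete. If $N=2$, then $p=1$ and it has one output.

\paragraph{Merging the channels.} For one output and $N\ge3$ we use one more layer. Let $\tilde\beta$ be the function $\beta$ built from $\sigma_N$, and let $\gamma(t):=\tilde\beta(t)+\tilde\beta(-t)-2\tilde\beta(0)$. It is even, vanishes at $0$, and has a nonzero limit at infinity. Since $p$ is a power of two, there is a $p\times p$ Hadamard matrix $\mathsf H$. For $\rho=c_2sw$ put
\[
\Phi(y):=\frac\rho p\sum_{i=1}^p\gamma\big((\mathsf Hy)_i/\rho\big).
\]
This layer has the orthogonal incoming matrix $\mathsf H/\sqrt p$, rescalings of $\gamma$ as activations, and outgoing weights $1/\sqrt p$. So it costs a constant factor in complexity, $\Phi$ is $C$-Lipschitz, and $\Phi(0)=0$. Since $\gamma$ is even, $\Phi(ae_j)=\rho\gamma(a/\rho)$. If $c_2$ is a small enough constant, it follows that $|\Phi(F_j(t)e_j)|\ge csw$ for $|t-z_j|\le c_0w$. By \eqref{eq:cross}, the function $\Psi=\Phi\circ F$ satisfies (b). It satisfies (a) and (c) because $|\Psi|\le C|F|$.

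\paragraph{The tail.} Let $\cN=\Psi(\Sigma_n)$. Obtain $X'$ from $X$ by resampling each patch independently with probability $w^2$. Then
\begin{equation}\label{eq:noise}
\tfrac12\E|\cN(X)-\cN(X')|^2=\sum_S\big(1-(1-w^2)^{|S|}\big)\|\cN_S\|^2\le T_k(\cN)^2+kw^2\|\cN\|^2 .
\end{equation}
As $n\to\infty$, the pair $(\Sigma_n(X),\Sigma_n(X'))$ converges in law to $(Y,Y')$, where $Y'=(1-w^2)Y+w\sqrt{2-w^2}\,Y''$ and $Y''$ is an independent standard Gaussian variable.

Fix $A$ so large that the bound in (c) is at most half the bound in (b) for large $k$. The $p$ events
\[
\{|Y-z_j|\le c_0w,\ \ Aw\le Y'-z_j\le2Aw\}
\]
are disjoint. Each has probability at least $cw$, since given such a $Y$ the second condition places $Y''$ in an interval of length at least $1/\sqrt2$ within a fixed bounded set. Therefore $\E|\Psi(Y)-\Psi(Y')|^2\ge cps^2w^3$. The function $\Psi$ is bounded and continuous, so \eqref{eq:noise} and (a) give
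\[
\liminf_{n\to\infty}T_k(\cN)^2\ge(c-Cc_*^2)\,ps^2w^3 .
\]
For a small enough $c_*$, the right side is at least $c\,J^{2L}k^{-3/2}$. By Lemma~\ref{lem:amp},
\[
\cC(\cN)^2\le C\prod_{l=2}^{L+1}J^{2-\kappa(\sigma_l)} .
\]
Dividing the output by $\cC(\cN)$ gives, for large $n$, a network of complexity one with
\[
T_k^2\ge c\,k^{-3/2}J^{\sum_{l=2}^{L+1}\kappa(\sigma_l)} .
\]
Since $J\asymp\log k$, this proves all the lower bounds. \qed

\section{Regularized Least-Squares on Large Images}\label{app:rls}

\subsection{Proof of Theorem~\ref{thm:rls}}

Both arguments below preserve the number of outputs, so they also cover networks with one output.

\paragraph{Upper bound.} Let $R(f):=\E|f(x)-y|^2=R(\cN)+\|f-\cN\|^2$. Draw one more observation, and let $\tilde f$ minimize $\sum_{i\le\ell+1}|f(x_i)-y_i|^2+\lambda\ell\|f\|_H^2$. The Sherman--Morrison formula gives
\[
|\hat f(x_{\ell+1})-y_{\ell+1}|\le\Big(1+\frac{\mathcal K(x_{\ell+1},x_{\ell+1})}{\lambda\ell}\Big)|\tilde f(x_{\ell+1})-y_{\ell+1}|.
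\]
Since $\mathcal K(x,x)=O(n^D)$, the factor is $1+O(\lambda)$. By exchangeability and the minimality of $\tilde f$, every $h\in H$ satisfies
\begin{equation}\label{eq:loo}
\E R(\hat f)\le(1+O(\lambda))\big(R(h)+\lambda\|h\|_H^2\big).
\end{equation}

Products of spherical harmonics are eigenfunctions of $\mathcal K$, and each spherical harmonic has a positive eigenvalue for the kernel $f_1(\ip\cdot\cdot)$ \cite[Theorem~4.1]{SH}. Expanding $g$ shows that $\mathcal K$ dominates, as a positive semi-definite kernel, a fixed positive multiple of $\sum_{|S|=D}\prod_{i\in S}f_1(\ip{X_i}{X_i'})$. Fix $J\ge1$, and consider the products with at most $D$ nonconstant factors, all of degree at most $J$. Their eigenvalues are therefore at least some $c_J>0$ that does not depend on $n\ge D$.

Let $h$ be the projection of $\cN$ on these products. A product with a factor of degree above $J$ has Laplace eigenvalue at least $J^2$. Hence
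\[
\|h\|_H^2\le B/c_J,\qquad\|h-\cN\|^2\le\cE_N(D+1)+B/J^2 .
\]
Insert these bounds in \eqref{eq:loo} and use $R(\cN)\le1$. Letting $n\to\infty$ and then $J\to\infty$ gives $\mathcal R(\hat f)\le\cE_N(D+1)$.

\paragraph{Lower bound.} Fix a network $\cN$ on $q>D$ patches with $\cC(\cN)\le1$. For a set $A\subset\{1,\dots,n\}$ of size $q$, let $\cN^A$ be this network applied to the patches in $A$, with zero pooling weight on the others. With noiseless labels, all these networks belong to $\mathcal G_n(B)$ for some $B$ that does not depend on $n$.

A set of size $q$ meets at most $\binom q{D+1}\binom n{q-D-1}$ such sets in more than $D$ points. A greedy choice thus gives a family $\mathcal A$ of at least $c_qn^{D+1}$ sets whose pairwise intersections have size at most $D$. Let $\Pi_A$ be the projection on the ANOVA components $S\subset A$ with $|S|>D$. The ranges of the $\Pi_A$, for $A\in\mathcal A$, are mutually orthogonal.

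Condition on the inputs. Project the subspace of the kernel method on the components of order above $D$, and let $\Pi$ be the orthogonal projection on the image. Its rank is at most $\ell$. Working coordinate by coordinate, for the target $\cN^A$ we get
\[
\|\hat f-\cN^A\|^2\ge\|(I-\Pi)\Pi_A\cN^A\|^2\ge T_{D+1}(\cN)^2\big(1-\|\Pi\Pi_A\|_{\rm HS}^2\big).
\]
Moreover $\sum_{A\in\mathcal A}\|\Pi\Pi_A\|_{\rm HS}^2\le\ell$. The average risk over $\mathcal A$ is thus at least $T_{D+1}(\cN)^2(1-\ell/|\mathcal A|)$, and $\ell/|\mathcal A|\to0$. Taking the supremum over $\cN$ finishes the proof. \qed

\section{Technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:pair}}

Let $\mathbf w(x):=(Df(x),Du(x))$. By \eqref{eq:lin} and the Cauchy--Schwarz inequality, replacing $\vartheta(f_1,f_2,u_1)$ by $\Theta_\tau(\mathbf w(x))$ changes the sum by at most
\[
CC_0\sum_\tau b_{1/\tau}(g)\big(b_{1/\tau}(f)+b_{1/\tau}(u)\big).
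\]
We make this replacement. The constant part of $g$ does not contribute to $g_{12}$. It remains to bound the contribution of the part $g^K$ of $g$ with $K\le|S|<2K$, for each dyadic $K$.

Let $Q$ be the noise operator with multiplier $e^{-|S|/K}$, and let $x'$ be the corresponding noisy copy of $x$, independent of the Poisson variables. Write $g^K=(I-Q)h$, where $h$ has the same spectrum as $g^K$ and $\|h\|\le2K^{-3/4}a_K(g)$. The operator $Q$ is self-adjoint and commutes with Fourier multipliers, so
\[
\E\,g^K_{12}\,\Theta_\tau(\mathbf w(x))=\E\,h_{12}(x)\big(\Theta_\tau(\mathbf w(x))-\Theta_\tau(\mathbf w(x'))\big).
\]
Apply the Cauchy--Schwarz inequality conditionally on $(x,x')$, and sum over $\tau$ using \eqref{eq:adm}. The contribution of $g^K$ is at most
\[
C_0\,\E\big[h^*(x)\,|\mathbf w(x)-\mathbf w(x')|\big],
\qquad h^*(x):=\sup_\tau\tau^{-1}\big(\E[h_{12}^2\mid x]\big)^{1/2}.
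\]

We claim that $\|h^*\|\le CK\|h\|$. The scales $\tau>1/K$ contribute at most $\sum_{\tau>1/K}\|h\|/\tau\le K\|h\|$. For $\tau\le1/K$ we use \eqref{eq:hess}. The conditional $L_2$ norm of $\tau^{-1}\sum_{i,j}\xi_i\eta_jD_iD_jh$ equals $2(\sum_{i,j}(D_iD_jh)^2)^{1/2}$. This does not depend on $\tau$ and has norm at most $4K\|h\|$. The errors add up to at most $C\sum_{\tau\le1/K}\tau^{-1}(K\tau)^{3/2}\|h\|\le CK\|h\|$. This proves the claim.

Finally,
\[
\E|\mathbf w(x)-\mathbf w(x')|^2=2\sum_S|S|(1-e^{-|S|/K})\big(\hat f(S)^2+\hat u(S)^2\big)\le2K^{-1/2}\big(b_K(f)^2+b_K(u)^2\big).
\]
So $g^K$ contributes at most $CC_0\,a_K(g)(b_K(f)+b_K(u))$. Sum over $K$ and use $a_K\le b_K$. \qed

\subsection{Proof of Lemma~\ref{lem:four}}

Write $m=m(v_1,v_2)$ and $\Gamma=m\,(u_{12}-v_{12}\chi(u_1/v_1))$. We show that $\Gamma\ge\frac12u_{12}^2-\frac52v_{12}^2$. Both sides are invariant under $\epsilon\mapsto-\epsilon$, $\delta\mapsto-\delta$ and $v\mapsto-v$. Assigning arbitrary signs to the zeros of $v$, we are left with four cases. Note that $u\ge0$ implies $u_0\ge\max(|u_1|,|u_2|,|u_{12}|)$.
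\begin{enumerate}
\item If $v=u$, then $\Gamma=0$ and $u_{12}=v_{12}$.
\item If $v=\epsilon u$ or $v=\delta u$, then $\{v_1,v_2\}=\{u_0,u_{12}\}$. So $m=u_{12}$, and $\Gamma\ge u_{12}^2-|u_{12}v_{12}|\ge\frac12u_{12}^2-\frac12v_{12}^2$.
\item If $v=\epsilon\delta u$, then $v_{12}=u_0$ and $v_1=u_2$. So $|m|$ and $|u_{12}|$ are at most $v_{12}$, and $\Gamma\ge-2v_{12}^2\ge\frac12u_{12}^2-\frac52v_{12}^2$.
\item Suppose that $v(-1,-1)=-2t\le0$ and that the other three values are nonnegative. Then $u=v+t(1-\epsilon)(1-\delta)$, so $u_1=v_1-t$ and $u_{12}=v_{12}+t$. The inequality $v(1,-1)-v(-1,-1)\ge2t$ reads $v_1\ge u_{12}$. Likewise $v_2\ge u_{12}$, and hence $m\ge\min(v_1,v_2)\ge u_{12}$. Since $|m|\le|v_1|$, and $|1-\chi(1-t/v_1)|\le t/|v_1|$ when $v_1\neq0$,
\[
\Gamma\ge t\,(m-|v_{12}|)\ge(u_{12}-v_{12})(u_{12}-|v_{12}|).
\]
The last product equals $(u_{12}-v_{12})^2$ or $u_{12}^2-v_{12}^2$. Both are at least $\frac12u_{12}^2-v_{12}^2$. \qed
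\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:sig}}

Removing the term $\epsilon\delta v_{12}$ from $v$ leaves $v_1$ and $v_2$ unchanged. It changes $(\sigma(v))_{12}$ and $(|v-y|)_{12}$ by at most $C|v_{12}|$. So we may assume that $v_{12}=0$. The claim is trivial if $v_1v_2=0$, and otherwise we may assume by symmetry that $v_1\ge v_2>0$. Then
\[
\omega(y):=(|v-y|)_{12}=\tfrac12\max(|v_0-y|,v_1+v_2)-\tfrac12\max(|v_0-y|,v_1-v_2).
\]
This function is nonnegative and $\frac12$-Lipschitz. It is supported on $|y-v_0|\le v_1+v_2$, and it is at least $v_2/2$ on $|y-v_0|\le v_1$. By \eqref{eq:rep}, $(\sigma(v))_{12}=\frac12\int\omega\sigma''$.

If $v_2\le1$, then $\mu=\min(v_1,1)$. The Cauchy--Schwarz inequality gives
\[
\Big(\int\omega\sigma''\Big)^2\le\int_{\operatorname{supp}\omega}|\sigma''|\ \int\omega^2|\sigma''|\le C\mu\int\frac{\omega(y)^2\,dy}{1+y^2}.
\]

If $v_2>1$, then $\mu=1/v_2$. Let $\Delta$ be the distance from $0$ to the support of $\omega$. Integration by parts gives $|\int\omega\sigma''|=|\int\omega'\sigma'|\le C/(1+\Delta)$. On the other hand, $\omega\ge v_2/2$ on an interval of length $v_2$ contained in $\{|y|\le\Delta+2v_2\}$. Therefore
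\[
\mu\int\frac{\omega(y)^2\,dy}{1+y^2}\ge\frac{v_2^2/4}{1+(\Delta+2v_2)^2}\ge\frac c{(1+\Delta)^2},
\]
which proves the claim in this case as well. \qed

\subsection{Proof of Lemma~\ref{lem:scales}}

Both functions are continuous and piecewise smooth, with
\begin{equation}\label{eq:grad}
|\partial_s\vartheta|+|\partial_r\vartheta|\le\frac{C|\chi(t)|}{\sqrt{1+s^2}},\qquad
|\partial_t\vartheta|\le\frac{C|\chi(s)|}{\sqrt{1+t^2}}.
\end{equation}
In particular they are Lipschitz. The right sides are continuous, so they control the derivative of $\vartheta$ along every segment. For $w\in\R^n$ define
\[
V:=\sum_i\chi(w_i)^2,\qquad P_\tau(w):=\E\,\chi(\ip\xi w)^2,\qquad Q_\tau(w):=\E\frac1{1+\ip\xi w^2}.
\]
The coordinates with $|w_i|\le1$ contribute variance at most $2\tau V$ to $\ip\xi w$. The others contribute zero, except with probability at most $2\tau V$. Hence $P_\tau(w)\le C\min(1,\tau V)$.

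The characteristic function of $\xi$ is $\varphi(w)=\exp(-2\tau\sum_i(1-\cos w_i))$. Differentiating it twice in the direction $h$ gives
\[
\E\,\ip\xi h^2e^{\mathrm i\ip\xi w}=\Big(2\tau\sum_ih_i^2\cos w_i-\big(2\tau\sum_ih_i\sin w_i\big)^2\Big)\varphi(w)\le2\tau|h|^2\varphi(w).
\]
Since $(1+s^2)^{-1}=\frac12\int e^{-|\theta|+\mathrm i\theta s}d\theta$, it follows that
\begin{equation}\label{eq:decouple}
\E\frac{\ip\xi h^2}{1+\ip\xi w^2}\le2\tau|h|^2Q_\tau(w),\qquad Q_\tau(w)=\frac12\int e^{-|\theta|}\varphi(\theta w)\,d\theta .
\end{equation}
If $V>0$, Jensen's inequality with the weights $\chi(w_i)^2/V$ gives
\[
Q_\tau(w)\le\sup_{a>0}\int e^{-|\theta|}\exp\Big(-2\tau V\,\frac{1-\cos a\theta}{\chi(a)^2}\Big)d\theta .
\]
Over each period of length $2\pi/a$, the second factor has integral at most $C(\tau V)^{-1/2}\chi(a)/a$. The maxima of $e^{-|\theta|}$ over the periods add up to at most $C\max(1,a)=Ca/\chi(a)$. Hence $Q_\tau(w)\le C\min(1,(\tau V)^{-1/2})$. Summing over dyadic $\tau$, we find
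\begin{equation}\label{eq:sum}
\sum_\tau\sqrt{P_\tau(w)Q_\tau(w)}\le C\sum_\tau\min\big((\tau V)^{1/2},(\tau V)^{-1/4}\big)\le C .
\end{equation}
If $V=0$, the left side vanishes.

Let $w^{(z)}$, for $z\in[0,1]$, be the first component of $\mathbf w+z(\bar{\mathbf w}-\mathbf w)$. Integrate \eqref{eq:grad} along this segment. By Minkowski's inequality, the independence of $\xi$ and $\eta$, and \eqref{eq:decouple},
\[
\tau^{-1/2}\|\Theta_\tau(\mathbf w)-\Theta_\tau(\bar{\mathbf w})\|\le C|\mathbf w-\bar{\mathbf w}|\int_0^1\sqrt{P_\tau(w^{(z)})Q_\tau(w^{(z)})}\,dz .
\]
Summing over $\tau$ with \eqref{eq:sum} gives \eqref{eq:adm}. \qed

\end{document}
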